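\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}

\title{Fair Minimum Representation Assignment:\\ Simple Proofs of Hardness and Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In minimum representation fair clustering, each demographic group must make up at least an $\alpha$ fraction of a prescribed number of clusters. Lawless and G\"unl\"uk showed that assigning points to fixed centers under this requirement is NP-hard. They also showed that a fractional assignment can be rounded at no extra cost, within the cluster size limits, with a bounded additive violation of fairness. We give simpler proofs of both results, each in a stronger form. Hardness follows directly from Independent Set, for two groups, Euclidean data and every fixed $\alpha$. The rounding guarantee follows from one dimension count and one averaging step, with no flow network and no enumeration of group intersections. The violation is at most the number of sensitive features, in place of a bound exponential in that number.
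\end{abstract}

\noindent\textbf{Keywords:} Fair Clustering, NP-Hardness, Linear Programming, Iterative Rounding

\section{Introduction}

When clusters stand for voting districts or media channels, a group may have influence in a cluster only if its share passes some threshold. \citet{LG24} model this with \emph{minimum representation fairness}, which asks that every group reach the threshold in sufficiently many clusters. Their algorithm, MiniReL, alternates between recomputing the centers and reassigning the points. Fairness affects only the second step, which they call the fair minimum representation assignment (FMRA) problem.

Their central theoretical result about this step has two parts. First, FMRA is NP-hard (their Theorem~1). Second, once it is decided which groups are to be represented in which clusters, there is a polynomial-time bi-criteria approximation (their Theorems~5 and~6). It rounds a fractional assignment without raising the cost or breaking the size limits, and it violates each representation constraint by at most
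\begin{equation}\label{eq:old}
\gamma^{|\F|-1}+\alpha\,\mathbb I(\gamma>2),
\qquad
\gamma=\min\Big(\lceil\alpha^{-1}\rceil,\ \max_{f\in\F}|\G_f|\Big).
\end{equation}
Here $\alpha$ is the threshold, $\F$ is the set of sensitive features, and $\G_f$ is the set of groups of feature $f$.

In this paper we prove both parts from first principles. The only outside facts we use are that Independent Set is NP-complete \citep{GJ79} and that an optimal vertex of a nonempty polytope, given by rational inequalities, can be found in polynomial time \citep{Sch86}.

\subsection{Related Work}

The hardness proof of \citet{LG24} starts from Exact Cover by 3-Sets, as do the proofs of \citet{Ber19} and \citet{Esm22} for other fairness criteria. It uses a shortest-path metric, the threshold $\alpha=3/4$, and a counting argument to recover the cover. An earlier proof by \citet{LG23} starts from 3-SAT. It needs a group for every variable and every clause, and a threshold that tends to zero. Our reduction uses a single representation requirement, and the clusters that meet it are themselves the independent set. We borrow the encoding of an edge as a sum of two unit vectors from \citet{ACKS15}.

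The rounding of \citet{LG24} extends the flow method of \citet{Ber19}. To fit overlapping groups into a network, it splits them into their intersections, called types. It then builds a layered network on the types, invokes flow integrality, and bounds the combined error through an auxiliary optimization problem. The exponential term in \eqref{eq:old} counts types. A separate argument gives a second bound, $K+\sum_g\beta_g$, where $K$ is the number of clusters and $\beta_g$ is the number owed to group $g$ (their Theorem~7).

We use iterative relaxation instead, a method that goes back to \citet{BF81}. The closest argument to ours is that of \citet{KLS12} for degree-bounded matroid bases. From it we take the ideas of counting by fractional value and of excluding the equality case through a linear dependence. The observation that a split point accounts for two fractional variables is used by \citet{LST90}, and also in Theorem~7 of \citet{LG24}.

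Iterative relaxation was applied to fair clustering by \citet{BCFN19}, whose rounding is still used in recent work \citep{CMSD26}. It handles both upper and lower proportions, with violation $4\Delta+3$ when each point lies in at most $\Delta$ groups. However, it relaxes the cluster sizes, and its bound exceeds \eqref{eq:old} when there are few features, so it does not imply the guarantee considered here. Related roundings for matching markets appear in \citet{NV19} and \citet{CMV25}. What we add is a rule for dropping constraints that keeps all size limits and gives violation $\Delta$.

\subsection{Main Contributions}

\begin{itemize}
\item We prove that FMRA is NP-hard by a direct reduction from Independent Set (Theorem~\ref{thm:hard}). It covers every fixed threshold, with two groups, for both Euclidean $k$-means and Euclidean $k$-medians.
\item We prove the bi-criteria guarantee with violation at most $|\F|$ (Theorem~\ref{thm:round}). One argument gives the cost bound, the size limits, and both violation bounds of \citet{LG24} (Corollary~\ref{cor:LG}).
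\end{itemize}

Section~\ref{sec:def} fixes notation, Section~\ref{sec:hard} proves hardness, and Section~\ref{sec:round} proves the rounding guarantee. Our rounding procedure replaces the flow procedure of \citet{LG24}. For completeness, Appendix~\ref{app:flow} also verifies \eqref{eq:old} for the output of their procedure. Nothing else depends on the appendix.

\section{Minimum Representation Fair Assignment}\label{sec:def}

We are given data points $\X=\{x^1,\dots,x^n\}$, whose locations may coincide, and fixed centers $c_k$ for $k\in\K=\{1,\dots,K\}$. Assigning $x^i$ to $c_k$ costs $D(x^i,c_k)$, which is the squared Euclidean distance for $k$-means and a distance for $k$-medians. Each sensitive feature $f\in\F$ partitions $\X$ into groups $X_g$, $g\in\G_f$. We put $\G=\bigcup_f\G_f$, so each point lies in $|\F|$ groups.

A \emph{fractional assignment} is a matrix $z=(z_{ik})\ge0$ with $\sum_k z_{ik}=1$ for all $i$. It is \emph{binary} if all its entries are $0$ or $1$, and its cost is $\sum_{i,k}D(x^i,c_k)z_{ik}$. For $S\subseteq\X$ we write $z_k(S)=\sum_{x^i\in S}z_{ik}$. Thus $z_k(\X)$ is the size of cluster $k$.

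\begin{definition}[Violation and $\alpha$-representation]
For a rational $\alpha\in(0,1]$, the additive violation for group $g$ in cluster $k$ is the linear function
\[
\delta_{gk}(z)=\alpha\,z_k(\X)-z_k(X_g).
\]
Group $g$ is \emph{$\alpha$-represented} in cluster $k$ if $\delta_{gk}(z)\le0$. We say that $z$ \emph{satisfies} a set $R\subseteq\G\times\K$ if $\delta_{gk}(z)\le 0$ for all $(g,k)\in R$.
\end{definition}

\begin{definition}[FMRA and APFR]
Let $1\le l\le u$ and $\beta_g\ge0$, $g\in\G$, be integers. The FMRA problem asks for a cheapest binary assignment in which all cluster sizes lie in $[l,u]$ and each group $g$ is $\alpha$-represented in at least $\beta_g$ clusters. In the \emph{assignment problem under fixed representation} (APFR), a set $R$ with $\beta_g$ pairs for each group $g$ is given in advance, and the assignment must satisfy $R$.
\end{definition}

\section{Hardness of FMRA via Independent Set}\label{sec:hard}

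The idea is that if every edge of a graph is sent to one of its ends, then the vertices that receive nothing form an independent set.

\begin{theorem}\label{thm:hard}
For every fixed $\alpha\in(0,1]$, FMRA is NP-hard with two disjoint groups, $l=1$ and $u=n$, under both Euclidean and squared Euclidean costs.
\end{theorem}

\begin{proof}
Given a graph $(V,E)$ and an integer $q\ge1$, we must decide whether there is an independent set of size $q$. Let $e_v$, $v\in V$, be the unit vectors of $\mathbb R^V$, and let $r=\lceil2/\alpha\rceil$. For each vertex $v$, place a center and one blue point at $e_v$. For each edge $\{v,v'\}$, place $r$ red points at $e_v+e_{v'}$. Set $\beta_{\rm blue}=q$ and $\beta_{\rm red}=0$.

A blue point costs $0$ at its own vertex, a red point costs $1$ at either end of its edge, and every other choice costs more. So an assignment costs at most $r|E|$ exactly when each blue point stays at its vertex and each red point goes to an end of its edge. Such an assignment leaves no cluster empty.

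If $I$ is an independent set of size $q$, send the red points of each edge to an end outside $I$. The $q$ clusters indexed by $I$ are then entirely blue, so this is a fair assignment of cost $r|E|$.

Conversely, take a fair assignment of cost at most $r|E|$. Every edge has an end whose cluster contains at least $r/2\ge1/\alpha$ red points and only one blue point. Blue is not $\alpha$-represented at that end. Hence the vertices where blue is $\alpha$-represented form an independent set, and there are at least $q$ of them.
\end{proof}

If all $\beta_g$ are required to be positive, add one more coordinate, place a center and one red point at its unit vector, and set $\beta_{\rm red}=1$. That point is alone in its cluster in every assignment of cost at most $r|E|$, so the proof is unchanged.

\section{Solving APFR via Iterative Rounding}\label{sec:round}

We now round a fractional assignment by dropping its representation constraints one at a time. The following notion records what is preserved along the way.

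\begin{definition}[Refinement]
A fractional assignment $w$ \emph{refines} $z$ if, for all $i$ and $k$,
\[
\lfloor z_{ik}\rfloor\le w_{ik}\le\lceil z_{ik}\rceil
\qquad\text{and}\qquad
\lfloor z_k(\X)\rfloor\le w_k(\X)\le\lceil z_k(\X)\rceil .
\]
We write $P(z,R)$ for the polytope of refinements of $z$ that satisfy $R$.
\end{definition}

A refinement keeps every entry that is already $0$ or $1$, and a refinement of a refinement of $z$ again refines $z$.

Let $R_k=\{g:(g,k)\in R\}$ and $m_k=|R_k|$. Let $\Delta$ be any number such that, for every $k$, no point lies in more than $\Delta$ groups of $R_k$. We may always take $\Delta=|\F|$, and a valid $\Delta$ stays valid when pairs are deleted from $R$.

\begin{theorem}\label{thm:round}
Let $z$ be a fractional assignment that satisfies a set $R\subseteq\G\times\K$. Then $z$ has a binary refinement $\bar z$ that costs no more than $z$ and has
\[
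\delta_{gk}(\bar z)\le\Delta\qquad\text{for all }(g,k)\in R.
\]
For rational input, $\bar z$ can be found in polynomial time.
\end{theorem}

For an assignment $w$, let $s_k$ be the sum of its \emph{fractional} entries in cluster $k$, that is, of the entries with $0<w_{ik}<1$. Note that $w_k(\X)-s_k$ is an integer. The first lemma finds a cluster with no more fractional mass than constraints. The second shows that such a cluster has a constraint that is safe to drop.

\begin{lemma}\label{lem:count}
If $w$ is a vertex of $P(z,R)$ and is not binary, then $0<s_k\le m_k$ for some cluster $k$.
\end{lemma}

\begin{proof}
Let $p\ge1$ be the number of points that $w$ splits between clusters. Each of them has at least two fractional entries, and these sum to $1$. So there are at least $2p$ fractional entries, and $\sum_k s_k=p$.

Suppose that $m_k<s_k$ whenever $s_k>0$. Consider the following homogeneous equations for a matrix $d$ supported on the fractional entries:
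\begin{enumerate}
\item[(i)] $\sum_k d_{ik}=0$ for each of the $p$ split points;
\item[(ii)] $\delta_{gk}(d)=0$ for each $(g,k)\in R$ with $s_k>0$;
\item[(iii)] $d_k(\X)=0$ for each $k$ such that $s_k$ is a positive integer.
\end{enumerate}
Cluster $k$ contributes at most $s_k$ equations to (ii) and (iii), and strictly fewer if $s_k$ is not an integer. So there are at most $2p$ equations, with equality only if every $s_k$ is an integer. In that case the equations are dependent, because those in (i) and those in (iii) have the same sum. The rank is therefore less than $2p$, and there is a solution $d\ne0$.

Moving along $d$ preserves the row sums and every $\delta_{gk}$ with $(g,k)\in R$. It changes only entries and cluster sizes that are not integers, and these lie strictly between their integer bounds. Hence $w\pm\varepsilon d\in P(z,R)$ for small $\varepsilon>0$, so $w$ is not a vertex.
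\end{proof}

\begin{lemma}\label{lem:drop}
If $w$ satisfies $R$ and $0<s_k\le m_k$, then some $g\in R_k$ has $\delta_{gk}(w')\le\Delta$ for every refinement $w'$ of $w$.
\end{lemma}

\begin{proof}
Write $s=s_k$ and $m=m_k$, and let $s_{gk}$ be the part of $s$ contributed by $X_g$. Since each point lies in at most $\Delta$ groups of $R_k$,
\[
\sum_{g\in R_k}s_{gk}\le\Delta s
\qquad\text{and}\qquad
m\alpha\,w_k(\X)\le\sum_{g\in R_k}w_k(X_g)\le\Delta\,w_k(\X).
\]
Choose $g\in R_k$ with the smallest $s_{gk}$. The first inequality gives $s_{gk}\le\Delta s/m$. The second gives $\alpha\le\Delta/m$, as $w_k(\X)\ge s>0$.

In passing from $w$ to $w'$, group $g$ loses at most $s_{gk}$ in cluster $k$, because entries equal to $1$ are kept. The cluster grows by at most $m-s$, because $w_k(\X)+m-s$ is an integer no smaller than $w_k(\X)$. Since $\delta_{gk}(w)\le0$,
\[
\delta_{gk}(w')\le s_{gk}+\alpha(m-s)\le\frac{\Delta}{m}\,s+\frac{\Delta}{m}\,(m-s)=\Delta.\qedhere
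\]
\end{proof}

\begin{algorithm}[Iterative rounding for APFR]\label{alg:round}\mbox{}\\
\textbf{Input:} A set $R$ and a fractional assignment $z$ that satisfies it.\\
\textbf{Output:} A binary assignment.
\begin{enumerate}
\item Find a cheapest vertex $w$ of $P(z,R)$. If $w$ is binary, return it.
\item Choose a cluster $k$ with $0<s_k\le m_k$, and a group $g\in R_k$ with the smallest $s_{gk}$.
\item Delete $(g,k)$ from $R$, replace $z$ by $w$, and go to Step~1.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Run Algorithm~\ref{alg:round}. In every round $z\in P(z,R)$, so $w$ exists and costs no more than $z$. By Lemma~\ref{lem:count}, a pair can be deleted whenever $w$ is not binary. The algorithm therefore returns a binary assignment $\bar z$ after at most $|R|+1$ rounds. Each round solves a linear program of polynomial size, since its right-hand sides are integers in $[0,n]$.

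The output refines every earlier assignment. Thus $\delta_{gk}(\bar z)\le\Delta$ for each deleted pair by Lemma~\ref{lem:drop}, and $\delta_{gk}(\bar z)\le0$ for each remaining pair.
\end{proof}

The guarantees in Theorems~5, 6 and~7 of \citet{LG24} now follow, without the terms $\alpha\,\mathbb I(\gamma>2)$ and $K$.

\begin{corollary}\label{cor:LG}
Any feasible solution $z$ of the linear relaxation of APFR can be rounded in polynomial time to a binary assignment that costs no more than $z$, has all cluster sizes in $[l,u]$, and violates each representation constraint by at most
\[
\min\Big(|\F|,\ \gamma^{|\F|-1},\ \sum_{g\in\G}\beta_g\Big).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:round} with $\Delta=\min(|\F|,|R|)$, where $|R|=\sum_g\beta_g$. Refinement preserves the integer limits $l$ and $u$. If $\gamma\ge2$, then $|\F|\le2^{|\F|-1}\le\gamma^{|\F|-1}$. If $\gamma=1$, then $\alpha=1$ or every group is all of $\X$. In both cases $z_{ik}=0$ whenever $(g,k)\in R$ and $x^i\notin X_g$. These zeros are kept, so there is no violation.
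\end{proof}

\section{Conclusion}

The hardness of fair assignment is already present in breaking ties between nearest centers, which encodes Independent Set. The bi-criteria guarantee rests on the fact that, at a fractional vertex, some cluster has no more fractional mass than constraints. Working with the groups directly removes the types and the flow network, and lowers the violation to $|\F|$. The price is up to $|R|+1$ linear programs in place of one minimum-cost flow, so the flow procedure may well remain faster in practice.

\appendix
\section{The Bound for Network Flow Rounding}\label{app:flow}

Theorem~6 of \citet{LG24} is phrased for the output $\bar z$ of their flow network. Here is a short verification of that phrasing, based on their idea of counting types.

Fix $(g,k)\in R$, and put $T=z_k(\X)\ge1$ and $N=\gamma^{|\F|-1}$. Each feature splits $\X$ into \emph{classes}: its groups in $R_k$, and one remainder. A \emph{type} is an intersection of one class per feature. The demands and capacities of the network impose
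\[
\lfloor z_k(t)\rfloor\le\bar z_k(t)\le\lfloor z_k(t)\rfloor+1\quad\text{for each type }t,
\qquad \bar z_k(\X)\le\lceil T\rceil .
\]

If a feature has $j$ groups in $R_k$, then $j\alpha\le1$, and the inequality is strict if the remainder has positive mass in cluster $k$. So at most $\gamma$ classes of each feature have positive mass, and $X_g$ contains at most $N$ types of positive mass. Each loses less than $1$, which gives $\bar z_k(X_g)+N>\alpha T$. Hence $\delta_{gk}(\bar z)<N+\alpha$.

It remains to remove the term $\alpha$ when $\gamma\le2$. If $1/\alpha$ is an integer, then $(\bar z_k(X_g)+N)/\alpha$ is an integer exceeding $T$. It is thus at least $\bar z_k(\X)$, and $\delta_{gk}(\bar z)\le N$. Otherwise $j+1\le\lceil1/\alpha\rceil$, so every feature has at most $\gamma\le2$ nonempty classes. The complement of $X_g$ then consists of at most $N$ nonempty types, each of which gains at most $1$. Therefore $\delta_{gk}(\bar z)\le(1-\alpha)N+\alpha N=N$. \qed

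\end{document}
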